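\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\is}{i^{\star}}

\title{The probe complexity of small-loss bounds\\ for online learning with partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a time-varying feedback graph a learner must see before acting in order to obtain small-loss regret bounds. Bounds that scale with the horizon $T$ need no advance knowledge of the graph, whereas the small-loss bounds of Lykouris, Sridharan, and Tardos use all of it. We let the learner probe $k$ of the $d$ arms in each round and see the subgraph that they induce. In contextual bandits, this means evaluating $k$ policies on the current context. For graphs with independence number at most $\alpha$ and a best arm with loss at most $L$, we show that the minimax regret is, up to universal constants,
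\[
\min_{j=0,1,2,\dots}\Big\{\frac{j\alpha L}{k}+\sqrt{\alpha L\ln d}\,\Big(\frac TL\Big)^{\frac1{2j+2}}\Big\},
\]
whenever this quantity is at most $L/4$ and $d$ is polynomially large in $k$ and $L$. In particular, for $T\gg L$, the optimal small-loss rate takes $\Theta\big(\sqrt{\alpha L/\ln d}\,\ln(T/L)\big)$ probes, and polylogarithmically many probes cannot give any bound of the form $\widetilde O(L^{1-c})$.

The lower bound holds already for contextual bandits with i.i.d.\ data, against learners with unlimited computation that aggregate the probed policies in any way. The upper bound holds for all undirected graphs, with high probability, against adaptive adversaries. For constant $k$ and $\alpha$ we determine the minimax regret for every $L$. At $L=0$ it grows as $T^{1/(1+\lceil k/\alpha\rceil)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In online learning, a learner picks one of $d$ arms in each of $T$ rounds and is judged by her \emph{regret}, the amount by which her total loss exceeds the total loss $\Ls$ of the best arm. A \emph{small-loss} bound controls the regret in terms of $\Ls$, while a \emph{uniform} bound controls it in terms of $T$. When a good arm exists, the former can be far smaller.

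Lykouris, Sridharan, and Tardos \cite{LST} obtained small-loss bounds in the feedback graph model \cite{MS}, where playing an arm reveals the losses of its neighbors in a graph $G^t$ that may change from round to round. If the graphs have independence number at most $\alpha$, their regret is $\widetilde O(\alpha^{1/3}(\Ls)^{2/3}+\alpha)$, with no dependence on $T$. Their algorithm \emph{freezes}, that is, declines to play, the arms that are unlikely to be observed in the current round. To find these arms it must be shown $G^t$ before it acts. Uniform bounds need nothing of the kind: regret $O(\sqrt{\alpha T\ln d})$ is attainable when $G^t$ is shown only afterwards \cite{Alon,Kocak}.

The difference has a concrete meaning in contextual bandits. There the arms are policies, and two policies are adjacent when they recommend the same action in the current context. For a uniform bound it is enough to draw one policy and follow it. To see the graph in advance, the learner must evaluate every policy between the arrival of the context and her response. The sampling procedure of \cite{LST} reduces this to about $\alpha\epsilon^{-3}\log T$ evaluations, if the goal is to come within a factor $1+\epsilon$ of $\Ls$. One could hope that far fewer are enough. In supervised learning, for example, the gap between following one hypothesis and using an arbitrary predictor is closed by a vote among three \cite{Maj3}.

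This paper determines how far the advance knowledge of the graph can be reduced. We find that small votes do not help, and that the number of arms to be inspected must grow polynomially with $\Ls$.

\subsection{Our contribution}

\paragraph{Our results.} We allow the learner to probe $k$ arms, adaptively, before she acts. She learns the subgraph that they induce, and sees the rest of the graph after acting. Given a bound $\Ls\le L$, where $1\le L\le T$, define
\begin{equation}\label{eq:phi}
\Phi_k(L)=\min_{j=0,1,2,\dots}\Big\{\frac{j\alpha L}{k}+\sqrt{\alpha L\ln d}\,\Big(\frac TL\Big)^{\frac1{2j+2}}\Big\}.
\end{equation}
The term $j=0$ is the uniform bound. Up to logarithmic factors, $\Phi_k(L)$ equals $\sqrt{\alpha L}+\min\{\sqrt{\alpha T},\,\alpha L/k\}$.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove our main result: if $d\ge(600kL)^2$, every learner has regret $\Omega(\min\{L,\Phi_k(L)\})$, even on i.i.d.\ contextual bandit instances. For example, take two actions and $T\ge L^2$. Then the regret is $\Omega(L/k)$. A constant number of probes gives regret linear in $L$, the rate $L^{2/3}$ of \cite{LST} needs $\widetilde\Omega(L^{1/3})$ probes, and the rate $\sqrt L$ needs $\widetilde\Omega(\sqrt L)$.
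\item In Section~\ref{sec:upper}, we give an algorithm for arbitrary undirected graphs with regret $O(\Phi_k(L))$ whenever $\Phi_k(L)\le L/4$. In this range the two bounds match in all five parameters. The algorithm comes within a factor $1+\epsilon$ of $\Ls$, plus $O(\alpha\ln(d)/\epsilon)$, with $O(\alpha\epsilon^{-1}\log T)$ probes.
\item In Section~\ref{sec:apps}, we treat three further regimes. For constant $k$ and $\alpha$ we find the minimax regret for all $L\ge0$; at $L=0$, the exponent of $T$ is $1/(1+\lceil k/\alpha\rceil)$. For unbounded horizons we show that the regret is $\Omega(d/k)$ even when $\Ls=0$, so a guarantee that is free of $T$, like that of \cite{LST}, needs $\widetilde\Omega(d/\alpha)$ probes. Finally, in contextual bandits the expensive rounds can be made rare: the optimal rate takes $\Theta(\alpha\ln(T/L))$ probes per round on average.
\end{itemize}

\paragraph{Our techniques.} A learner who follows a random policy can be hurt by \emph{traps}. These are costly actions that so few policies recommend that playing them eliminates almost nothing. Traps underlie the known negative results for such learners \cite{BS,OE}. On their own they are easy to avoid, since a plurality vote among $O(\alpha\log T)$ sampled policies almost never selects one. Our lower bound makes this caution expensive. We add \emph{gifts}, actions with no loss that are recommended rarely, but more often than traps. Every policy collects some gifts, so a learner who ignores all minorities falls behind by a multiplicative factor. We then add \emph{decoys}, mildly bad actions that are more popular than gifts but less numerous. An action with few votes is too likely to be a trap, and a minority action with many votes is too likely to be a decoy. With too few probes these two ranges of vote counts leave no gap between them. Every minority action then looks bad, although the best policy profits from following its own minority recommendations.

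For the upper bound, we sample $k$ arms and run recursive freezing inside the sample, repeatedly removing arms with fewer than $\theta$ remaining neighbors. The difficulty is that the analysis must also cover arms outside the sample, and that adding one arm to the sample can undo a whole cascade of removals. However, adding an arm has no more effect on the others than lowering $\theta$ by one. We therefore draw $\theta$ at random, with probability proportional to $\theta!\,\mu^\theta$ for a suitable $\mu$. The plays made under threshold $\theta-1$ then supply the observations that are needed to justify the plays made under threshold $\theta$. Only threshold $0$ is left without this support, and it is chosen very rarely.

\subsection{Related work}
Feedback graphs were introduced by Mannor and Shamir \cite{MS}. Alon et al.\ \cite{Alon} distinguish the \emph{informed} setting, where the graph is shown before the learner acts, from the \emph{uninformed} setting, where it is shown afterwards. These are the cases $k=d$ and $k=1$ of our model, and they have the same uniform regret up to logarithmic factors. Cohen et al.\ \cite{CHK} show that much is lost if the graph is never shown. For $k=1$ and $L=T$, a lower bound with the logarithmic factor in \eqref{eq:phi} is due to Ito \cite{Ito}.

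Freezing originates with Allenberg et al.\ \cite{Allenberg}, and its recursive form for graphs with \cite{LST}. Allen-Zhu et al.\ \cite{MYGA} obtained the rate $\sqrt{\Ls}$ for contextual bandits, answering a question of Agarwal et al.\ \cite{Open}. For graphs, Lee et al.\ \cite{LLZ} obtained this rate in terms of the clique partition number, and Zhang et al.\ \cite{ZZLM} recently gave near-optimal bounds in terms of the independence number. We do not claim the informed rate as new. Our upper bound concerns the number of probes needed to reach it.

The closest results to ours concern a single probe and $\Ls=0$. Bubeck and Sellke \cite{BS} show that Thompson sampling can have regret of order $\sqrt T$ in contextual bandits with a perfect policy. The recent paper \cite{OE} proves a lower bound of $\Omega(\min\{d,\sqrt T\})$ for every \emph{proper} learner, meaning one that commits to a policy before seeing the context. These results show that some aggregation of policies is necessary. They leave open whether a small vote suffices, as it does in realizable PAC learning \cite{Maj3} and in online classification with full information \cite{HLM}. To our knowledge, no lower bound was known for learners that aggregate several policies.

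Our algorithm also uses several standard tools: the linear weight update of \cite{Prod}, implicit exploration \cite{Kocak} with the supermartingale analysis of Neu \cite{Neu}, and optionally geometric resampling \cite{NB}. Randomizing a threshold to absorb the effect of one extra element is a familiar device in differential privacy \cite{DR}.

\section{Model}\label{sec:model}

\subsection{Feedback graphs with a probe budget}
There are $d\ge2$ arms and $T$ rounds. At the start of round $t$, an adversary who knows the past picks losses $\ell^t\in[0,1]^d$ and an undirected graph $G^t$ on the arms with independence number at most $\alpha$, where $\alpha\ge2$. We write $N_i^t$ for the set consisting of $i$ and its neighbors. A learner with \emph{budget} $k$ probes at most $k$ arms, one after another, and after each probe she knows the subgraph induced by the arms probed so far. She then plays one of the probed arms, $I(t)$. Finally she observes the losses of the arms in $N^t_{I(t)}$ and the whole graph $G^t$. Her computation is not restricted. A learner who asks $q$ edge queries and then plays any arm has budget at most $2q+1$.

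We use the weighted Caro--Wei inequality (see \cite{MS,Alon}): if a graph has independence number at most $\alpha$ and positive weights $p_i$, then
\begin{equation}\label{eq:cw}
\sum_i\frac{p_i}{\sum_{i'\in N_i}p_{i'}}\le\alpha .
\end{equation}
Indeed, give each node an independent exponential clock of rate $p_i$. The nodes that ring first in their own neighborhood form an independent set, whose expected size is the left-hand side.

\subsection{Regret}
Let $\widehat L=\sum_t\ell^t_{I(t)}$, $L_i=\sum_t\ell_i^t$, $\Ls=\min_iL_i$, and $\Reg=\widehat L-\Ls$. As in \cite{FLLST,LST}, the \emph{$\epsilon$-approximate regret} is $(1-\epsilon)\widehat L-\Ls$. We denote by $\MR_k(L)$ the smallest expected regret that a learner with budget $k$ can guarantee against all adversaries that always keep $\Ls\le L$. The learner knows $d$, $\alpha$, $T$, and $L$.

\subsection{Contextual bandits}
Here there are $\alpha$ actions, numbered $0,\dots,\alpha-1$, and each arm is a policy that recommends an action in each round. A policy has the loss of its action, and $G^t$ joins the policies that agree. A \emph{contextual learner} with budget $k$ is told the recommendation of each policy that she probes. She may then play any action, even one that no probed policy recommends. She observes the loss of that action and the recommendations of all policies. Equivalently, her rule in each round is a randomized decision tree of depth $k$ whose nodes evaluate policies. A contextual learner can simulate a graph learner with the same budget, so lower bounds for contextual learners are lower bounds on $\MR_k$.

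\section{The lower bound}\label{sec:lower}
We prove the lower bound in a form that also shows how often the learner must exceed $k$ probes.

\begin{theorem}\label{thm:lower}
Let $1\le L\le T$ and $0<R\le\min\{L,\Phi_k(L)\}$. There is a distribution over i.i.d.\ contextual bandit instances with $\Ls\le L$ on which every contextual learner with budget $K\le\sqrt d/(600L)$ has
\[
\E[\Reg]\ge\frac{R}{5000}-\frac{\phi L}{16},
\]
where $\phi$ is the expected fraction of rounds in which she makes more than $k$ probes. In particular, if $d\ge(600kL)^2$, then $\MR_k(L)\ge\min\{L,\Phi_k(L)\}/5000$.
\end{theorem}

Some lower bound on $d$ is needed, since a learner can ignore the graph and run a bandit algorithm with regret $\widetilde O(\sqrt{dL}+d)$.

\begin{corollary}\label{cor:probes}
Let $C\ge1$ and $B=10^4C$, and suppose that $L\ge B^2\alpha\ln d$ and $T\ge B^2L$. Suppose that a contextual learner with budget $K\le\sqrt d/(600L)$ has expected regret at most $C\sqrt{\alpha L\ln d}$ on all i.i.d.\ instances with $\Ls\le L$. Then
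\[
K=\Omega\Big(\sqrt{\alpha L/\ln d}\;\ln(T/L)\Big),
\]
and on some such instance she makes $\Omega(\alpha\ln(T/L))$ probes per round on average. The constants depend only on $C$.
\end{corollary}
\begin{proof}
Let $R=B\sqrt{\alpha L\ln d}\le L$, let $j_0=\lfloor\ln(T/L)/(2\ln B)\rfloor\ge1$, and let $k=\lfloor j_0\alpha L/R\rfloor\ge j_0\alpha L/(2R)$. In \eqref{eq:phi}, the first summand is at least $R$ when $j\ge j_0$, and the second is at least $R$ when $j<j_0$. So $\Phi_k(L)\ge R$. The learner's regret is at most $R/10^4$, and Theorem~\ref{thm:lower} gives $\phi\ge R/(625L)>0$. Hence $K>k$, and the average number of probes is at least $\phi k\ge j_0\alpha/1250$.
\end{proof}

\subsection{Hiding the best policy}
All our lower bounds use instances of the following form, which we call \emph{trap instances}. A \emph{state} consists of a distribution $x$ over the actions, a base loss $b_a\in[0,\frac12]$ for each action $a$, and a set of actions called \emph{traps}. Every trap has $x_a=\tau$, for a parameter $\tau$. A policy $\is$ is drawn uniformly at the start and is hidden from the learner. In each round:
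\begin{enumerate}
\item A fresh state is drawn from a fixed distribution.
\item Every policy, including $\is$, recommends an independent action drawn from $x$.
\item A trap $a$ that $\is$ does not recommend has loss $b_a$ or $b_a+\frac12$, according to a fresh fair coin. Every other action $a$ has loss $b_a$.
\end{enumerate}
Given $\is$, the rounds are i.i.d. One can take the context to be the vector of recommendations and the policies to be its coordinates. We also show the state to the learner at the end of each round, which can only help her. By conditioning on her random bits, we may assume that she is deterministic.

A \emph{trap round} is a round in which the learner plays a trap. Only these rounds carry information about $\is$. Fix an integer $M\ge1$. We say that policy $i$ is \emph{exposed in round $t$} if
\begin{itemize}
\item $i$ is probed in round $t$ and fewer than $M$ trap rounds precede $t$, and
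\item either $t$ is a trap round, or $i$ has been probed in more than $T/16$ of the rounds $1,\dots,t$.
\end{itemize}
Let $\mathcal E_i$ be the event that $i$ is exposed in some round. Let $U$ be the number of trap rounds in which $\is$ is not probed, and let $Q$ be the number of rounds in which $\is$ is probed. The definition gives the following dichotomy outside $\mathcal E_{\is}$:
\begin{equation}\label{eq:dichotomy}
U\ge M\ \text{ if there are at least $M$ trap rounds,}\qquad Q\le T/16\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{lem:exposure}
In a trap instance, for every learner with budget $K$ and every $h>0$,
\[
\PP(\mathcal E_{\is})\le\frac{M\tau}{h}+\frac{2^hK(M+16)}{d}.
\]
\end{lemma}
\begin{proof}
Let $\PP_i$ be the law of the learner's observations when $\is=i$. Let $\PP_0$ be their law when there is no special policy, so that every trap has a random loss. At most $KM$ policies are probed in the first $M$ trap rounds, and at most $16K$ policies are probed in more than $T/16$ rounds. Hence $\sum_i\PP_0(\mathcal E_i)\le K(M+16)$.

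Call a round a \emph{hit} for $i$ if it is one of the first $M$ trap rounds, $i$ is not probed in it, and $i$ recommends the played action. The first two conditions are determined by the past, the state, and the answers to the probes. Given these, the recommendation of an unprobed policy is still distributed as $x$, so the third condition has probability $\tau$. The expected number of hits under $\PP_i$ is therefore at most $M\tau$, and there are more than $h$ hits with probability at most $M\tau/h$.

Let $\mathcal E_{i,t}$ be the event that $i$ is first exposed in round $t$ and has at most $h$ hits before $t$. It is determined by the observations of the earlier rounds together with the state and recommendations of round $t$. States and recommendations have the same law under $\PP_i$ and $\PP_0$. So the likelihood ratio of this data has a factor of $2$ or $0$ for each earlier trap round in which $i$ recommends the played action, and no other factors. On $\mathcal E_{i,t}$, each such round is among the first $M$ trap rounds, and $i$ is not probed in it because $i$ is not yet exposed. Each such round is thus a hit, and $\PP_i(\mathcal E_{i,t})\le2^h\PP_0(\mathcal E_{i,t})$. Summing over $t$ gives $\PP_i(\mathcal E_i)\le M\tau/h+2^h\PP_0(\mathcal E_i)$. Averaging over $i$ proves the lemma.
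\end{proof}

\subsection{Traps, gifts, and decoys}
We now define the states for Theorem~\ref{thm:lower}. Let
\[
\rho=\frac{L}{16T},\qquad\gamma=\frac{R}{18\alpha L},\qquad j=\lfloor9k\gamma\rfloor,\qquad\tau=\gamma\Big(\frac LT\Big)^{\frac1{j+1}}.
\]
Note that $\tau\le\gamma\le1/36$. Each action $a\in\{1,\dots,\alpha-1\}$ independently receives one of three types.
\begin{center}
\begin{tabular}{lccc}
\hline
type & probability & mass $x_a$ & base loss $b_a$\\
\hline
trap & $7/16$ & $\tau$ & $\rho$\\
gift & $1/2$ & $\gamma$ & $0$\\
decoy & $1/16$ & $4\gamma$ & $2\rho$\\
\hline
\end{tabular}
\end{center}
Action $0$ has base loss $\rho$ and the remaining mass, which is at least $1-4\alpha\gamma\ge\frac12$. The next lemma shows that $k$ probes never single out a gift.

\begin{lemma}\label{lem:odds}
Condition on $\is$, on the past, and on the answers to at most $k$ probes in the current round. Then every action $a\ne0$ satisfies
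\[
\PP(a\text{ is a gift})\le\PP(a\text{ is a decoy})+\frac{8T}{7L}\,\PP(a\text{ is a trap}).
\]
\end{lemma}
\begin{proof}
Suppose that $n_b$ of the probed policies recommend action $b$. Given the state, each newly probed policy gives an independent sample from $x$, however it was chosen. So the answers have likelihood $\prod_bx_b^{n_b}$. Condition also on the types of the actions other than $0$ and $a$, and let $\sigma$ be their total mass. The posterior probability of each type of $a$ is proportional to its prior probability times $x_a^{n_a}(1-\sigma-x_a)^{n_0}$.

If $n_a\le j+1$, the odds of a trap against a gift are at least $\frac78(\tau/\gamma)^{n_a}\ge\frac{7L}{8T}$.

Now suppose that $n_a\ge j+2$. Since $1-\sigma-4\gamma\ge\frac12$, we have $\frac{1-\sigma-\gamma}{1-\sigma-4\gamma}\le1+6\gamma$. Also $n_0\le k$ and $9k\gamma<j+1$. So the odds of a decoy against a gift are at least
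\[
\tfrac18\cdot4^{j+2}e^{-6k\gamma}\ge2^{j+1}e^{-2(j+1)/3}\ge1 .
\]
The inequality holds in both cases, and it is preserved by averaging over the other types.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma=(\alpha-1)\gamma\rho T$, so that $R/576\le\Gamma\le R/288$, and let $M=\lceil8\Gamma\rceil$. We compare both $\is$ and the learner with action $0$, whose total loss is $\rho T$.

\textbf{The loss of the hidden policy.} Policy $\is$ always pays the base loss of its action. Hence $\Ls\le L_{\is}\le2\rho T\le L$. In each round it recommends a gift with probability $(\alpha-1)\gamma/2$ and a decoy with probability $(\alpha-1)\gamma/4$. Therefore
\begin{equation}\label{eq:comparator}
\E[L_{\is}]=\rho T-\Gamma/4 .
\end{equation}

\textbf{The loss of the learner.} Fix a round, and condition on $\is$, the past, and the answers to all probes of the round. This determines the played action $a$. If $a=0$, the loss is $\rho$. If $a\ne0$, the expected loss minus $\rho$ equals
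\begin{equation}\label{eq:excess}
\rho\,\PP(a\text{ is a decoy})-\rho\,\PP(a\text{ is a gift})+\tfrac14\,\PP(a\text{ is a trap that $\is$ does not recommend}).
\end{equation}
If at most $k$ probes were made, Lemma~\ref{lem:odds} shows that the first two terms add up to at least $-\frac1{14}\PP(a\text{ is a trap})$. There are then three cases.
\begin{itemize}
\item If $\is$ was not probed, the last term is $\frac{1-\tau}4\PP(a\text{ is a trap})$. So \eqref{eq:excess} is at least $\frac18\PP(a\text{ is a trap})$.
\item If $\is$ was probed and does not recommend $a$, then \eqref{eq:excess} is nonnegative.
\item If $\is$ was probed and recommends $a$, then \eqref{eq:excess} is at least $-\rho\,\PP(\is\text{ recommends a gift})$.
\end{itemize}
If more than $k$ probes were made, the first two terms still add up to at least $-\rho$, so the same three bounds hold after subtracting $\rho$.

At the moment when $\is$ is probed, its answer is a fresh sample from $x$. Whatever the state, this is a gift with probability at most $(\alpha-1)\gamma$. Taking expectations and summing over the rounds, we obtain
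\begin{equation}\label{eq:learner}
\E[\widehat L]\ge\rho T+\E\Big[\frac U8-\frac{\Gamma Q}{T}\Big]-\rho T\phi .
\end{equation}

\textbf{The hidden policy is rarely exposed.} Our choice of $j$ gives $j\alpha L/k\le9\gamma\alpha L=R/2$. Since $R\le\Phi_k(L)$, the second summand of \eqref{eq:phi} for this $j$ is at least $R/2$. That is, $R^2\le4\alpha L\ln d\,(T/L)^{1/(j+1)}$. Using $\ln d\ge2\ln600>12$, we get
\[
M\tau\le8\Gamma\tau+\tau\le\frac{R^2}{648\,\alpha L}\Big(\frac LT\Big)^{\frac1{j+1}}+\frac1{36}\le\frac{\ln d}{162}+\frac1{36}\le\frac{\ln d}{100}.
\]
Moreover $M+16\le18L$. Lemma~\ref{lem:exposure} with $h=\frac12\log_2d$ now gives
\[
\PP(\mathcal E_{\is})\le\frac{2\ln2}{100}+\frac{18KL}{\sqrt d}\le\frac1{16}.
\]

\textbf{Combining the bounds.} By \eqref{eq:dichotomy}, $M\ge8\Gamma$, and $Q\le T$, the quantity $U/8-\Gamma Q/T$ is at least $-\Gamma/16$ outside $\mathcal E_{\is}$. It is always at least $-\Gamma$. So its expectation is at least $-\Gamma/8$. Subtracting \eqref{eq:comparator} from \eqref{eq:learner} yields
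\[
\E[\Reg]\ge\frac\Gamma8-\rho T\phi\ge\frac R{5000}-\frac{\phi L}{16}.
\]
The last statement of the theorem is the case $K=k$, in which $\phi=0$.
\end{proof}

\section{A matching upper bound via freezing with a random threshold}\label{sec:upper}
The \emph{$\theta$-core} of a graph is the largest set of nodes that induces a subgraph of minimum degree at least $\theta$. It is what remains after repeatedly removing nodes with fewer than $\theta$ remaining neighbors, so it is the outcome of recursive freezing under uniform weights. Algorithm~\ref{alg:main} plays from the core of a random sample, with a mild preference for nodes of high degree.

\begin{algorithm}[h]
\caption{Random-Threshold Freezing}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Number of probes $k$, integer $j\ge0$ with $j\alpha<k$, learning rate $\eta\in(0,1]$.
\STATE Set $v_i^1=1$ for all arms. Let $\pi$ be the distribution on $\{0,\dots,j\}$ with $\pi_\theta\propto\theta!/(4k\eta)^\theta$.
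\FOR{$t=1$ \TO $T$}
\STATE \label{step:first} Draw $i_1,\dots,i_k$ independently from $p^t\propto v^t$ and probe them. Let $H$ be the graph on the positions $1,\dots,k$ in which $a\ne b$ are adjacent if $i_b\in N^t_{i_a}$.
\STATE Draw $\theta\sim\pi$. If $\theta=0$, give every position the score $s_a=1$. Otherwise let
\[
s_a=\begin{cases}\dfrac{D_a}{D_a+\theta}&\text{if $a$ is in the $\theta$-core of $H$ and has $D_a$ neighbors in it,}\\[6pt]0&\text{otherwise ($a$ is frozen).}\end{cases}
\]
\STATE \label{step:last} Pick position $a$ with probability $s_a/S$, where $S=\sum_bs_b$, and play $I(t)=i_a$.
\STATE After seeing $G^t$, let $W_i^t$ be the probability that steps \ref{step:first}--\ref{step:last} play an arm of $N_i^t$.
\STATE Set $v_i^{t+1}=v_i^t(1-z_i^t)$, where $z_i^t=\dfrac{\eta\,\ell_i^t}{W_i^t+\eta}\,\one\{i\in N^t_{I(t)}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The performance of the algorithm is governed by the two quantities
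\[
\beta=\max\Big\{1-\frac{2j\alpha}{k},\ \frac{k-j\alpha}{2k}\Big\},\qquad\xi=2\alpha\eta\,\frac{(4k\eta)^j}{j!}.
\]
The first bounds the fraction of the sample that is kept. The second bounds the loss per round that the weight update does not account for. We fix a round, drop the index $t$, and let $w_i$ be the probability that arm $i$ is played.

\begin{lemma}\label{lem:key}
For every $\ell\in[0,1]^d$,
\begin{equation}\label{eq:key}
\beta\sum_iw_i\ell_i\le\sum_ip_i\ell_i\,\frac{W_i}{W_i+\eta}+\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $g(y)=y/(1+y)$, which is increasing and concave. Given the threshold $\theta$, let $W_{i,\theta}$ be the probability of playing an arm of $N_i$, and let $u_{i,\theta}=\E[s_1\mid i_1=i,\theta]$. The positions are exchangeable, and $S\ge\beta k$ by Claim~\ref{claim:mass} below. Hence
\[
\beta w_i\le\E\Big[\frac1k\sum_as_a\one\{i_a=i\}\Big]=p_i\sum_\theta\pi_\theta u_{i,\theta}.
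\]
For $\theta\ge1$, Claim~\ref{claim:shift} below gives $u_{i,\theta}\le g(2kW_{i,\theta-1}/\theta)$. For $\theta=0$ the played arm is distributed as $p$, so $W_{i,0}=\sum_{i'\in N_i}p_{i'}$, and we use
\[
u_{i,0}=1\le g\Big(\frac{W_{i,0}}{2\eta}\Big)+\frac{2\eta}{W_{i,0}}.
\]
The distribution $\pi$ satisfies $2k\pi_\theta/\theta=\pi_{\theta-1}/(2\eta)$. By Jensen's inequality and $W_i=\sum_\theta\pi_\theta W_{i,\theta}$,
\[
\sum_\theta\pi_\theta u_{i,\theta}\le g\Big(\frac{\pi_0W_{i,0}}{2\eta}+\sum_{\theta=1}^j\frac{\pi_{\theta-1}W_{i,\theta-1}}{2\eta}\Big)+\frac{2\eta\pi_0}{W_{i,0}}\le g\Big(\frac{W_i}\eta\Big)+\frac{2\eta\pi_0}{W_{i,0}} .
\]
Multiply by $p_i\ell_i$ and sum over $i$. By \eqref{eq:cw}, the last terms contribute at most $2\alpha\eta\pi_0$. This is at most $\xi$, because $\pi_0\le\pi_0/\pi_j=(4k\eta)^j/j!$.
\end{proof}

\begin{claim}\label{claim:mass}
Every position in the $\theta$-core has score at least $\frac12$, and $\beta k\le S\le k$.
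\end{claim}
\begin{proof}
This is clear for $\theta=0$, so let $\theta\ge1$. A position in the core has $D_a\ge\theta$, and its score lies in $[\frac12,1]$. Nonadjacent positions hold distinct nonadjacent arms, so $H$ has independence number at most $\alpha$. Each frozen position has fewer than $\theta$ neighbors among the positions removed after it. Coloring greedily in the reverse order of removal therefore splits the frozen positions into $\theta$ independent sets. So at most $\theta\alpha$ positions are frozen, and $S\ge(k-j\alpha)/2$. Applying \eqref{eq:cw} to the core with unit weights gives
\[
\sum_{a\text{ in the core}}(1-s_a)\le\sum_{a\text{ in the core}}\frac{\theta}{D_a+1}\le\theta\alpha ,
\]
so also $S\ge k-2j\alpha$.
\end{proof}

\begin{claim}\label{claim:shift}
For every arm $i$ and every $\theta\in\{1,\dots,j\}$, we have $u_{i,\theta}\le g(2kW_{i,\theta-1}/\theta)$.
\end{claim}
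\begin{proof}
Let $H^-$ be $H$ without position $1$. Let $Y$ be the number of positions $b$ in the $(\theta-1)$-core of $H^-$ with $i_b\in N_i$. Then $Y$ depends only on $i_2,\dots,i_k$.

Suppose that $i_1=i$ and that position $1$ is in the $\theta$-core of $H$. Removing it lowers each degree by at most one, so the rest of this core lies in the $(\theta-1)$-core of $H^-$. Thus $D_1\le Y$. It follows that $s_1\le g(Y/\theta)$ whenever $i_1=i$, and $u_{i,\theta}\le g(\E[Y]/\theta)$ by Jensen's inequality.

Now run the algorithm with threshold $\theta-1$, without conditioning on $i_1$. The $(\theta-1)$-core of $H^-$ is contained in that of $H$. By Claim~\ref{claim:mass}, each of the $Y$ positions is therefore picked with probability at least $1/(2k)$. Hence $W_{i,\theta-1}\ge\E[Y]/(2k)$.
\end{proof}

\textbf{Bounding approximate regret.} The rest of the analysis uses steps \ref{step:first}--\ref{step:last} only through \eqref{eq:key}.

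\begin{theorem}\label{thm:apx}
Against any adversary, Algorithm~\ref{alg:main} satisfies
\[
\beta\,\E[\widehat L]\le\E[\Ls]+\frac{2\ln d}{\eta}+\xi T .
\]
Moreover, with $\zeta=\min\{1,1-\beta+\xi\}$, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\beta\Big(1-\frac\zeta2\Big)\Big(1-\frac\eta2\Big)\widehat L\le\Ls+\frac{3\ln(3d/\delta)}{\eta}+\xi T .
\]
\end{theorem}
\begin{proof}
Let $\E_t$ denote expectation given the past, $G^t$, and $\ell^t$. An observed arm has $W_i^t>0$, so $z_i^t<1$ and the weights stay positive. Let $Z_t=\sum_ip_i^tz_i^t$ and $m_t=\E_t[\ell^t_{I(t)}]$. By \eqref{eq:key},
\begin{equation}\label{eq:drift}
\E_t[Z_t]\ge\eta(\beta m_t-\xi).
\end{equation}
For each arm $i$, let $\Delta_i=\sum_t\ln\frac1{1-z_i^t}-\eta L_i$. We have
\[
\E_t\Big[\frac1{1-z_i^t}\Big]=1+\frac{W_i^t\,\eta\,\ell_i^t}{W_i^t+\eta(1-\ell_i^t)}\le e^{\eta\ell_i^t},
\]
so $\E[e^{\Delta_i}]\le1$. The final total weight $d\prod_t(1-Z_t)$ is at least the final weight of the best arm. Taking logarithms,
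\begin{equation}\label{eq:potential}
\sum_tZ_t\le\ln d+\eta\Ls+\max_i\Delta_i .
\end{equation}
Since $\E[\max_i\Delta_i]\le\ln\sum_i\E[e^{\Delta_i}]\le\ln d$, the first statement follows from \eqref{eq:drift} and \eqref{eq:potential}.

For the second statement, apply \eqref{eq:key} to the all-ones loss vector. This gives $\sum_ip_i^t\eta/(W_i^t+\eta)\le1-\beta+\xi$, and hence $0\le Z_t\le\zeta$. Therefore $e^{-Z_t}\le1-(1-\zeta/2)Z_t$, and $\E_t[e^{-Z_t}]\le\exp(-(1-\zeta/2)\E_t[Z_t])$. Also $\E_t[(1+\eta)^{\ell^t_{I(t)}}]\le e^{\eta m_t}$. By Markov's inequality for the corresponding exponential supermartingales, each of the following fails with probability at most $\delta/3$:
\[
\max_i\Delta_i\le\ln\frac{3d}\delta,\qquad
\Big(1-\frac\zeta2\Big)\sum_t\E_t[Z_t]\le\sum_tZ_t+\ln\frac3\delta,\qquad
\widehat L\ln(1+\eta)\le\eta\sum_tm_t+\ln\frac3\delta .
\]
Combine these with \eqref{eq:drift}, \eqref{eq:potential}, and $\ln(1+\eta)\ge\eta(1-\eta/2)$.
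\end{proof}

For example, given $\epsilon\le\frac12$ and $T\ge2$, take $j=\lceil\ln T\rceil$, $k=\lceil2j\alpha/\epsilon\rceil$, and $\eta=\epsilon/(75\alpha)$. Then $\beta\ge1-\epsilon$, and $j!\ge(j/e)^j$ gives $\xi\le e^{-j}$. So the expected $\epsilon$-approximate regret is at most $150\alpha\ln(d)/\epsilon+1$.

\textbf{The small-loss guarantee.} We now tune the parameters to meet Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $1\le L\le T$. Suppose that an integer $j\ge0$ and a number $R\le L/4$ satisfy
\[
\frac{j\alpha L}{k}\le R\qquad\text{and}\qquad\sqrt{\alpha L\ln d}\,\Big(\frac TL\Big)^{\frac1{2j+2}}\le R .
\]
Then $\MR_k(L)\le62R$. In particular, $\MR_k(L)\le62\,\Phi_k(L)$ whenever $\Phi_k(L)\le L/4$. If the hypothesis holds with $\ln(3d/\delta)$ in place of $\ln d$, then regret $O(R)$ is attained with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
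Run Algorithm~\ref{alg:main} with this $j$, with $\eta=\ln(d)/(14R)$, and with only $n=\max\{1,\lceil j\alpha L/R\rceil\}\le k$ probes. Then $\beta\ge1-2R/L\ge\frac12$. Let $\lambda=\alpha L\ln(d)/R^2$. By hypothesis $\lambda^{j+1}\le L/T\le1$, which also gives $\eta\le R/(28L)$. If $j\ge1$, then $n\le\frac54j\alpha L/R$, so $4n\eta\le\frac5{14}j\lambda\le j\lambda/e$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:tuning}
\frac{(4n\eta)^j}{j!}\le\lambda^j\le1,\qquad\xi T\le\frac{\alpha T\ln d}{7R}\,\lambda^j=\frac R7\cdot\frac TL\,\lambda^{j+1}\le\frac R7 .
\end{equation}
Theorem~\ref{thm:apx} gives $\beta\,\E[\widehat L]\le\E[\Ls]+29R$. Therefore $\E[\Reg]\le((1-\beta)L+29R)/\beta\le62R$.

For the last statement, make the same choices with $\ln(3d/\delta)$ in place of $\ln d$. Then $\zeta\le\frac{15R}{7L}$, and the high-probability bound of Theorem~\ref{thm:apx} gives $(1-3.1R/L)\widehat L\le\Ls+43R$. As $R\le L/4$, the regret is $O(R)$.
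\end{proof}

If $L\ge144\alpha\ln d$, we may take $j=\lceil\frac12\ln(T/L)\rceil$ and $R=3\sqrt{\alpha L\ln d}$. This gives regret at most $186\sqrt{\alpha L\ln d}$ with any budget $k\ge\frac j3\sqrt{\alpha L/\ln d}$, which matches the budget in Corollary~\ref{cor:probes}.

\begin{remark}
For the bound in expectation, geometric resampling \cite{NB} avoids computing $W_i^t$. For each observed arm $i$, simulate steps \ref{step:first}--\ref{step:last} until they return an arm of $N_i^t$. If this takes $\kappa$ runs, let $X=\eta\kappa/2$ and $z_i^t=\ell_i^tX/(1+X)$. Then $\E_t[z_i^t/(1-z_i^t)]\le\eta\ell_i^t/2$. By Cauchy--Schwarz and $\E[\kappa^2]\le2/(W_i^t)^2$, we have $\E\frac X{1+X}\ge\frac{(\E X)^2}{\E X+\E X^2}\ge\frac{\eta/2}{W_i^t+\eta}$. So the first bound of Theorem~\ref{thm:apx} holds with $4\ln d$ in place of $2\ln d$, using at most $d$ simulations per round in expectation.
\end{remark}

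\section{Constant budgets, unbounded horizons, and average budgets}\label{sec:apps}
Theorem~\ref{thm:lower} never gives more than $L$, and in its instances action $0$ is known to be safe. In Sections~\ref{ssec:constant} and~\ref{ssec:horizon} we hide the safe actions as well, which gives lower bounds for $\Ls=0$. In Section~\ref{ssec:average} we match the second bound of Corollary~\ref{cor:probes}.

\subsection{Constant budgets}\label{ssec:constant}
Throughout this subsection and the next, let $r=\lceil k/\alpha\rceil$.

\begin{theorem}\label{thm:constant}
Fix $k\ge1$ and $\alpha\ge2$. For all sufficiently large $T$, all $0\le L\le T$, and all $d$ with $(600kT)^2\le d\le e^T$,
\[
\MR_k(L)=\Theta\Big(\min\Big\{\sqrt{T\ln d},\ \ L+T^{\frac1{r+1}}(\ln d)^{\frac r{r+1}}\Big\}\Big),
\]
where the constants depend only on $k$ and $\alpha$.
\end{theorem}

Thus, with two actions and a perfect policy, the dependence on the horizon is $T^{1/2}$ for one or two probes, $T^{1/3}$ for three or four, $T^{1/4}$ for five or six, and so on. The proof uses the following lemma.

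\begin{lemma}\label{lem:zero}
Let $0<\tau\le1/\alpha$, let $h>0$, and let $M$ be an integer with $1\le M\le\alpha^{-k-1}\tau^rT$. Then
\[
\MR_k(0)\ge\frac M8\Big(\frac12-\frac{M\tau}h-\frac{2^hk(M+16)}d\Big),
\]
and the same bound holds for contextual learners.
\end{lemma}
\begin{proof}
Use the trap instance in which all base losses are $0$, one uniformly random action is a trap, and the other actions share the mass $1-\tau$ equally. Each of them has mass at least $1/\alpha$, and $L_{\is}=0$.

Fix the past. Let $a$ be the action that the learner plays if the successive answers to her probes are $0,1,\dots,\alpha-1,0,1,\dots$. At most $r$ of these answers equal $a$. So with probability at least $\alpha^{-1}\tau^r\alpha^{-k}$, action $a$ is the trap and she receives these answers. The number of trap rounds therefore stochastically dominates a binomial variable with mean at least $M$. The median of a binomial variable is at least the integer part of its mean \cite{KB}, so there are at least $M$ trap rounds with probability at least $\frac12$.

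By \eqref{eq:dichotomy}, $\E[U]\ge M(\frac12-\PP(\mathcal E_{\is}))$. Each round counted by $U$ has conditional expected loss $(1-\tau)/4\ge\frac18$. Lemma~\ref{lem:exposure} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Write $V=T^{1/(r+1)}(\ln d)^{r/(r+1)}$, and note that $1\le V\le\sqrt{T\ln d}$.

For the upper bound we apply Theorem~\ref{thm:apx} twice. With $j=0$ and $\eta=\sqrt{\ln(d)/(\alpha T)}$, we have $\beta=1$ and regret at most $4\sqrt{\alpha T\ln d}$. With $j=r-1$ and $\eta=(\ln(d)/T)^{1/(r+1)}$, we have $\beta\ge1/(2k)$ and $\xi=O(\eta^r)$, so $\E[\widehat L]=O(L+V)$.

For the lower bound, apply Lemma~\ref{lem:zero} with $\tau=\alpha^{-1}(\ln(d)/T)^{1/(r+1)}$, $M=\lfloor\alpha^{-k-r-1}V\rfloor$, and $h=\frac12\log_2d$. Then $M\tau\le\ln(d)/16$ and $M+16\le17T$, so the bracket is at least $\frac14$. Hence $\MR_k(L)\ge\MR_k(0)=\Omega(V)$. If $L\ge1$, then $\Phi_k(L)\ge\min\{\sqrt{\alpha T\ln d},\alpha L/k\}$, and Theorem~\ref{thm:lower} also gives $\MR_k(L)=\Omega(\min\{\sqrt{T\ln d},L\})$. The larger of these bounds has the stated order.
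\end{proof}

\subsection{Unbounded horizons}\label{ssec:horizon}
When $\Ls=0$, the algorithm of \cite{LST} has regret $\widetilde O(\alpha)$ however long it runs. No learner who sees only a small part of each graph has this property.

\begin{theorem}
If $d\ge512k$, then $\MR_k(0)\ge d/(1100k)$ for all sufficiently large $T$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:zero} with $M=\lfloor d/(32k)\rfloor\ge16$, $\tau=1/(8\alpha M)$, and $h=1$. Its hypothesis holds once $T$ is large. The bracket is at least $\frac12-\frac1{16}-\frac18\ge\frac14$, and $M\ge d/(34k)$.
\end{proof}

\subsection{Average budgets in contextual bandits}\label{ssec:average}
When the graph is a union of disjoint cliques, the learner can usually confirm that a sampled policy is not frozen long before her budget runs out.

\begin{theorem}\label{thm:average}
In contextual bandits, the guarantees of Theorem~\ref{thm:upper} are attained by a learner with budget $k$ who makes at most $1+2j\alpha$ probes per round in expectation.
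\end{theorem}
\begin{proof}
Take $n$ and $\eta$ as in the proof of Theorem~\ref{thm:upper}, and define $\beta$ and $\xi$ for $n$ probes. If $j=0$, then $n=1$, so assume $j\ge1$. We replace steps \ref{step:first}--\ref{step:last} by the following rule. Draw $i_1,\dots,i_n$ independently from $p$. Call a position \emph{eligible} if at least $j$ earlier positions recommend the same action, and follow a uniformly random eligible position. At most $j\alpha$ positions are ineligible.

\textbf{Number of probes.} To implement the rule, probe a uniformly random position, and then probe the earlier positions until $j$ of them agree with it. If this succeeds, follow that position. Otherwise probe all $n$ positions and follow a uniformly random eligible one. If the first answer is an action of $p$-mass $x$, the search takes at most $j/x$ probes in expectation. Averaged over the first answer, this is at most $j\alpha$. The search fails with probability at most $j\alpha/n$. So the expected total is at most $1+2j\alpha$.

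\textbf{Regret.} It suffices to prove \eqref{eq:key} for losses that are constant on each clique. Consider an action of $p$-mass $x$ that is played with probability $W$. We show that $\beta W\le xW/(W+\eta)+\xi/\alpha$, which implies \eqref{eq:key} by summing over the actions.

Let $X\sim\mathrm{Bin}(n,x)$ and $y(x)=\E[(X-j)_+]/n$. The number of eligible positions lies between $\beta n$ and $n$, so $\beta W\le y(x)\le W$. Since $(X-j)_+\le\binom X{j+1}$, we have
\[
y(x)\le x\,\frac{(nx)^j}{(j+1)!}.
\]
If $x<2\eta$, this is at most $\xi/\alpha$ and we are done. Suppose that $x\ge2\eta$. By \eqref{eq:tuning}, the same bound gives $y(2\eta)\le\eta$. The function $x-y(x)=\E[\min\{X,j\}]/n$ is nondecreasing, so $x\ge y(x)+\eta$. Hence
\[
\frac{xW}{W+\eta}\ge\frac{x\,y(x)}{y(x)+\eta}\ge y(x)\ge\beta W .\qedhere
\]
\end{proof}

With $j=\lceil\frac12\ln(T/L)\rceil$, this learner meets both bounds of Corollary~\ref{cor:probes} at the same time.

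\section{Conclusions}
Uniform regret bounds are insensitive to whether the feedback graph is shown before or after the learner acts. Small-loss bounds are not, and \eqref{eq:phi} gives the trade-off between regret and advance knowledge up to constant factors. In contextual bandits, a learner with the optimal small-loss rate must sometimes consult about $\sqrt{\Ls}$ policies to make one decision, even when the data are i.i.d. Several questions remain.
\begin{itemize}
\item \emph{\textbf{Very small losses with many actions:}} When $\Phi_k(L)>L/4$, our bounds match only up to factors that depend on $k$ and $\alpha$. We do not know the right dependence on $\alpha$ at $L=0$.
\item \emph{\textbf{Average budgets for general graphs:}} Theorem~\ref{thm:average} uses the clique structure to stop early. In a general graph, membership in the core depends on the whole sample. Do $O(\alpha\ln(T/L))$ probes per round still suffice on average?
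\item \emph{\textbf{Probes after acting:}} We charge only for what the learner sees before she acts. This strengthens the lower bounds, but our algorithms read the whole graph when they update their weights. It would be interesting to find the trade-off when both phases are charged.
\item \emph{\textbf{Directed graphs:}} Our lower bounds carry over, but Claim~\ref{claim:mass} and \eqref{eq:cw} use undirected edges. We do not know the right analogue of \eqref{eq:phi} for directed feedback.
\end{itemize}

\end{document}
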